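# Cooperation with Few Actions in Revision Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a revision game, players revise their actions at random times before a deadline. Hao, Shi, Su and An introduced Limited Retaliation (LR) strategies, which punish for a fraction $k$ of the remaining time, and implemented them with piecewise constant plans and an equilibrium tolerance $\epsilon$. We determine how many actions such plans need and how far their welfare can be improved.

We study error-free, symmetric two-player games with smooth, strongly concave payoffs, contracting best replies and first-order gains from cooperation. Every pure $\epsilon$-subgame perfect equilibrium with $m$ non-Nash actions gains $O(\epsilon^{2^{-m}})$ over the Nash payoff. For long enough horizons, LR strategies attain this order for every fixed $k$. Mixing can reduce the exponent to no less than two thirds of its value. Cooperation therefore starts at $\log_2\ln(1/\epsilon)+O(1)$ actions.

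With $d$ further actions, the best LR strategy loses a fraction $(1+o(1))(\Lambda/d+\Gamma(1-k)^2)$ of the optimal Grim Trigger gain. This holds as $d\to\infty$ and $k\to1$, provided $\sqrt\epsilon$ is negligible against the loss. The constants are explicit, and equal $\pi^2/8$ and $(e-2)/2$ in the continuous Prisoner's Dilemma. In that game, no asymmetric or mixed equilibrium improves the order $1/d$, while every exact LR equilibrium on the previously proposed geometric time slots loses more than $10\%$.

## 1 Introduction

### 1.1 Background and Related Works

Traders before a market opens and bidders before an auction closes can change their positions several times, but only their last positions count. Kamada and Kandori [2] model these situations as revision games. They show that Grim Trigger (GT) strategies can sustain cooperation, and they describe the best plan by a differential equation. This plan uses a continuum of actions and approaches the Nash action at the deadline. Mikami [3] corrects and extends their existence criterion, making precise why arbitrarily small steps are needed.

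Hao, Shi, Su and An [1] simplify the strategy in two ways. Retaliation ends after a fraction $k$ of the remaining time, and the plan is monotone and piecewise constant (MPC) on geometrically shrinking time slots. To stop after finitely many slots, they relax the terminal incentive constraint by $\epsilon$. They do not relate the number of actions to $\epsilon$, or quantify the welfare given up by either simplification. To our knowledge, both questions have remained open.

Several ideas that we use have earlier sources. Approximate equilibrium as a remedy for unraveling is due to Radner [4]. Chou and Geanakoplos [5] and Conlon [6] show that tiny departures from optimization support cooperation in finitely repeated smooth games, because a small concession has a second-order cost and a first-order benefit. Our rapidly decreasing action sequences use their mechanism. We also use continuation values as in [7], Mikami's method of tracking the largest deterrable gain [3], and the nonuniform spacing of levels from quantization theory [8].

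### 1.2 Intuition and Contribution

An action at distance $a$ from the Nash action creates a temptation of order $a^2$ and a surplus of order $a$. The threat of losing that surplus supports an earlier action of order $\sqrt a$. Starting from $\sqrt\epsilon$, about $\log_2\ln(1/\epsilon)$ square roots lead to substantial cooperation. A revision game has no bound on the number of moves, so one might hope to do better by reusing actions, taking turns or randomizing. We show that this saves at most a constant number of actions.

Under assumptions (A1) and (A2) of Section 2, and for long enough horizons, our contributions are as follows.

1. We bound the payoff of every approximate equilibrium with $m$ non-Nash actions (Theorem 1). LR strategies match the bound for pure strategies (Theorem 2). The bound for mixed strategies is matched in the Prisoner's Dilemma (Corollary 1).

2. For LR plans between the Nash and efficient actions, we find the leading welfare costs of using finitely many actions and of forgiving, with exact constants (Theorem 3). The result is asymptotic in many spare actions, $k$ near $1$ and negligible $\sqrt\epsilon$.

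3. In the Prisoner's Dilemma, coming within a small fraction $\eta$ of the best equilibrium welfare takes $\log_2\ln(1/\epsilon)+\Theta(1/\eta)$ actions when $\epsilon\le\eta^2$, whatever strategies are used (Theorem 4). Exact LR equilibria on the slots of [1] stay more than $10\%$ below that welfare for every $k$ (Theorem 5).

## 2 Revision Game Model

### 2.1 Game Setting

The stage game is symmetric, with two players, a compact action interval $A$ and payoffs $\pi_i(a_i,a_j)$. We normalize its symmetric Nash action and its Nash payoff to $0$. We orient $A$ so that the action $a^*$ maximizing $\pi_i(a,a)$ is positive. The *deviation gain* and the *retaliation loss* are
$$G(a)=\max_{b\in A}\pi_i(b,a)-\pi_i(a,a),\qquad L(a)=\pi_i(a,a).$$
We make two assumptions throughout.

**(A1)** The payoff $\pi_i$ is $C^2$. For some $\mu>0$ and $0\le\rho<1$, we have $\partial^2\pi_i/\partial a_i^2\le-\mu$ and $|\partial^2\pi_i/\partial a_i\partial a_j|\le\rho\mu$.

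**(A2)** The functions $G$ and $L$ are smooth on $[0,a^*]$. Moreover $G'(0)=0<G''(0)$, $G'>0$ on $(0,a^*]$, and $L'>0$ on $[0,a^*)$.

Both examples of [1] qualify. They are the linear Cournot duopoly and the *Prisoner's Dilemma* $\pi_i=2a_j-a_i^2$ with $A=[0,1]$.

The revision game runs from time $-T$ to time $0$. The players move simultaneously at $-T$ and at each arrival of a common Poisson process, whose rate we normalize to $1$. Actions are executed and observed without error. The last action profile determines the payoffs.

### 2.2 Equilibrium Concept

A *history* $h$ records the current revision time $-t$ and all earlier revision times and actions. A strategy measurably assigns a distribution on $A$ to each history. Given a profile, $V_i(h)$ is player $i$'s expected payoff at $h$, and $V_i$ is her expected payoff at the start.

**Definition 1 ($\epsilon$-SPE).** A profile is an $\epsilon$-subgame perfect equilibrium if no player can gain more than $\epsilon$ at any history by changing her continuation strategy. An exact SPE is a $0$-SPE.

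**Definition 2 (Menu).** A finite set $M\subset A\setminus\{0\}$ is a menu for a profile if both players choose from $M\cup\{0\}$ at every history, on or off the equilibrium path. The profile *uses at most $m$ actions* if it has a menu with $|M|\le m$. Deviations may use all of $A$.

At a history $h$ with remaining time $t$, put $v_i(h)=e^tV_i(h)$. Let $(h,a,s)$ be the history reached when the profile $a$ is played and the next opportunity arrives at $-s$. Conditioning on that opportunity gives
$$v_i(h)=\mathbb E[\pi_i(a)+z_i(a)],\qquad z_i(a)=\int_0^t v_i(h,a,s)\,ds.\tag{1}$$
Here $e^{-t}z_i(a)$ is the expected payoff collected on the event that another opportunity arrives.

## 3 Limited Retaliation Strategies

### 3.1 Formalization

**Definition 3 (LR strategy [1]).** An LR strategy consists of a measurable plan $x:[0,T]\to[0,a^*]$ and a coefficient $k\in(0,1]$. Write $\kappa=1-k$. Outside a retaliation, both players choose $x(t)$ at time $-t$. If either departs from it, both choose $0$ at all opportunities in $(-t,-\kappa t]$. They then resume the plan, whatever happened in between.

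We include $k=1$, which is GT. A plan is *MPC* if it is piecewise constant and nondecreasing in $t$, and we allow arbitrary slots. The payoff of a plan is
$$V(x)=L(x(T))e^{-T}+\int_0^TL(x(s))e^{-s}\,ds.$$
Its *threat* at time $-t$ is
$$P(t)=e^t\int_{\kappa t}^tL(x(s))e^{-s}\,ds=\int_0^{kt}L(x(t-r))e^r\,dr.$$
The second form shows that $P$ is nondecreasing whenever $x$ is.

### 3.2 Approximate Equilibrium Constraint

A player may deviate many times, so we first check that small gains cannot accumulate.

**Lemma 1.** If no one-shot deviation gains more than $\epsilon e^{-t}$ at any history with remaining time $t$, then the profile is an $\epsilon$-SPE.

*Proof.* Fix a history and a deviation. Let $U_n$ be the payoff from following the deviation for the first $n$ moves and the original strategy afterwards. A move at $-t$ is the last one with probability $e^{-t}$. Hence $U_{n+1}-U_n$ is at most $\epsilon$ times the probability that there are exactly $n+1$ moves. Summing gives $U_n\le U_0+\epsilon$. Payoffs are bounded and the number of moves is almost surely finite, so $U_n$ converges to the payoff of the deviation. ∎

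Under an LR strategy, a one-shot deviation gains nothing during a retaliation. Otherwise the best one gains $e^{-t}(G(x(t))-P(t))^+$. We obtain two conditions for an $\epsilon$-SPE:
$$\text{sufficient:}\quad G(x(t))\le P(t)+\epsilon\quad\text{for all }t,\tag{2}$$
$$\text{necessary:}\quad G(x(t))\le P(t)+\epsilon e^t\quad\text{for all }t.\tag{3}$$

## 4 The Number of Actions Needed for Cooperation

### 4.1 A Bound for All Strategies

The following bound counts only actions near the Nash action. This will later let us separate the actions that start cooperation from those that make it efficient.

**Theorem 1.** There is a constant $C$, depending only on the stage game, with the following property. Let $T>0$ and $\epsilon,\theta\in(0,1]$. Suppose that an $\epsilon$-SPE has a menu with at most $m$ elements of modulus less than $\theta$. Then
$$|V_i|\le C\theta^{-2}\epsilon^{\frac23\,2^{-m}}.$$
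If the strategies are pure, then $|V_i|\le C\theta^{-2}\epsilon^{2^{-m}}$.

*Proof.* Put $\delta=\epsilon$ in the pure case and $\delta=\epsilon^{2/3}$ otherwise. For $t\ge0$, let $u(t)$ be the supremum of $\mathbb E|a_i|$ over both players and all histories with remaining time at most $t$. This function is nondecreasing, and constant beyond $T$. Define
$$W(t)=\delta+\int_0^tu(s)e^{-s}\,ds.$$
Choose $K$ with $|\pi_i(a)|\le K(|a_1|+|a_2|)$. Conditioning on the time of the last move gives $|V_i|\le2KW(\infty)$. In the same way, $|z_i(a)|\le2Ke^tW(t)$ at every history with remaining time $t$.

*Step 1: actions are small on average.* Fix such a history, and let $b_i$ be the stage best reply to the opponent's mixed action. Comparing the first-order conditions for $b_i$ and for the Nash action, (A1) gives $|b_i|\le\rho\,\mathbb E|a_j|$. By strong concavity, replacing $a_i$ with $b_i$ raises the expected stage payoff by at least $\frac\mu2(a_i-b_i)^2$. The player can make this replacement for any set of her draws. Therefore
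$$\mathbb E\Big[\big(\tfrac\mu2(a_i-b_i)^2-4Ke^tW(t)\big)^+\Big]\le\epsilon e^t.\tag{4}$$
Define $r>0$ by $\frac\mu2r^2=(4K+1)e^tW(t)$. Since $\epsilon\le W(t)$, (4) gives $\mathbb E|a_i-b_i|\le r$. Applying this to both players shows that $\mathbb E|a_i|$ and $|b_i|$ are at most $r/(1-\rho)$.

*Step 2: large actions contribute little.* Put
$$R(t)=\frac{4r}{1-\rho}=B\sqrt{e^tW(t)},$$
where $B$ depends only on the game. In the pure case, $|a_i|\le R(t)$. In the mixed case, $|a_i|>R(t)$ implies $|a_i-b_i|\ge\frac34|a_i|$ and $r\le\frac14|a_i|$. The expression inside the expectation in (4) is then at least $\mu a_i^2/4$. Thus
$$\mathbb E\big[|a_i|\mathbf 1_{|a_i|>R(t)}\big]\le\frac{4\epsilon e^t}{\mu R(t)}\le B'\delta e^{t/2},\qquad B'=\frac4{\mu B},$$
where we used $W\ge\delta=\epsilon^{2/3}$.

Let $\ell(R)$ be the largest modulus in $M\cup\{0\}$ that is at most $R$. In both cases,
$$u(t)\le\ell(R(t))+B'\delta e^{t/2}\qquad(t\ge0),\tag{5}$$
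because the right side is nondecreasing in $t$.

*Step 3: each action gives at most one square root.* List the moduli below $\theta$ in $M\cup\{0\}$ as $0=r_0<\dots<r_n$, so that $n\le m$. Put $r_{n+1}=\theta$. Let $t_j$ be the first $t\ge0$ with $R(t)\ge r_j$. Integrating (5) gives
$$W(t_{j+1})\le W(t_j)+r_je^{-t_j}+2B'\delta\qquad(0\le j\le n).$$
We have $r_0=0$, $r_je^{-t_j}\le B\sqrt{W(t_j)}$ and $\delta\le W\le1+\bar a$, where $\bar a=\max_{a\in A}|a|$. So for a constant $C_1\ge1$,
$$W(t_1)\le C_1^2\delta,\qquad W(t_{j+1})\le C_1\sqrt{W(t_j)}.$$
By induction, $W(t_{n+1})\le C_1^2\delta^{2^{-n}}\le C_1^2\delta^{2^{-m}}$. Finally, $R(t_{n+1})\ge\theta$ yields
$$W(\infty)\le W(t_{n+1})+\bar ae^{-t_{n+1}}\le(1+\bar aB^2\theta^{-2})\,W(t_{n+1}).\qquad∎$$

In particular, for fixed $\theta$, any fixed positive payoff requires at least
$$\log_2\ln(1/\epsilon)-O(1)\tag{6}$$
nonzero actions of modulus below $\theta$. Letting $\epsilon\to0$ in Theorem 1 also shows that an exact SPE with a finite menu earns only the Nash payoff. Thus no choice of strategy avoids the difficulty at the deadline that is noted in [1].

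### 4.2 A Matching LR Strategy

**Theorem 2.** There is a constant $c>0$, depending only on the stage game, with the following property. For all $T\ge1$, $m\ge1$ and $k,\epsilon\in(0,1]$, some LR strategy with coefficient $k$ and an MPC plan is an $\epsilon$-SPE, uses $m$ actions, and earns at least $ck\,\epsilon^{2^{-m}}$.

*Proof.* By (A2), there are $\beta,\gamma>0$ with $G(a)\le\gamma a^2$ and $L(a)\ge\beta a$ on $[0,a^*]$. Put $c_0=\min\{a^*,\gamma^{-1/2},\beta/(4\gamma)\}$ and $q=\epsilon^{2^{-m}}$, and define
$$a_n=c_0k\,2^{-n}q^{2^{n-1}}\qquad(1\le n\le m).$$
Let the plan equal $a_m$ on $[0,2^{1-m})$, equal $a_n$ on $[2^{-n},2^{1-n})$ for $n<m$, and equal $a_1$ on $[1,T]$.

Where the plan equals $a_m$, we have $G(a_m)\le\gamma c_0^2\epsilon\le\epsilon$. For $n<m$, a retaliation starting at remaining time $2^{-n}$ covers an interval of length at least $k2^{-n-1}$ on which the plan equals $a_{n+1}$. Hence
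$$P(2^{-n})\ge k2^{-n-1}\beta a_{n+1}\ge\gamma a_n^2\ge G(a_n).$$
Since $P$ is nondecreasing, $G(x(t))\le P(t)+G(a_m)$ for every $t$. This implies (2). The payoff is at least $e^{-1/2}\beta a_1$. ∎

The factor $2/3$ in Theorem 1 cannot be improved either.

**Corollary 1.** In the Prisoner's Dilemma with $T\ge2$, for all $m\ge1$ and $\epsilon\in(0,1]$, some mixed $\epsilon$-SPE with $m$ actions earns at least $c\,\epsilon^{\frac23 2^{-m}}$. Here $c>0$ is absolute.

*Proof.* Take the plan $x$ of Theorem 2 with $k=1$, horizon $T-1$ and tolerance $\epsilon^{2/3}$. Then $a_m^3\le\epsilon$. For $t\ge1$, prescribe $x(t-1)$ and punish any departure by playing $0$ until the deadline. If no such departure occurred, then for $t<1$ each player independently chooses $a_m$ with probability $a_m$, and $0$ otherwise. Moves made at $t<1$ are never punished.

A one-shot deviation at $t<1$ gains at most $a_m^3e^{-t}$. At $t\ge1$, the last unit of time adds at least $(e-1)a_mL(a_m)\ge G(a_m)$ to the threat $P(t-1)$, so no one-shot deviation gains. Lemma 1 applies, and the payoff is at least $e^{-1}V(x)$. ∎

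## 5 Social Welfare Maximization

### 5.1 Benchmark and Normalization

Define
$$\tau(a)=\int_0^a\frac{G'}{G+L},\qquad t^*=\tau(a^*),\qquad V^*=\big(G(a^*)+L(a^*)\big)e^{-t^*},$$
and fix $T>t^*$. The best exact GT plan is $\tau^{-1}(\min\{t,t^*\})$, and it earns $V^*$ [2, 3]. Let $V(m,k,\epsilon)$ be the supremum of the payoffs of LR strategies with coefficient $k$ that use at most $m$ actions and form an $\epsilon$-SPE. Their plans need not be monotone. Put
$$d=m-\log_2\ln(1/\epsilon),\qquad \nu=1/d+\kappa^2.$$
We will show that the welfare loss is governed by the constants
$$\Lambda=\frac12\left(\int_0^{a^*}\frac{\sqrt{G'L'}}{G+L}\,da\right)^2,\qquad
\Gamma=\frac{L'(0)^2}{2G''(0)}\int_0^{a^*}\frac{\tau^2e^{\tau}L'}{(G+L)^2}\,da.\tag{7}$$

By (A2), $\tau$ is a smooth diffeomorphism of $[0,a^*]$ onto $[0,t^*]$. In the next two proofs we relabel each action $a$ as $\tau(a)$. This preserves (A2) and gives
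$$a^*=t^*,\qquad G'=G+L,\qquad G(a)=\tfrac12L'(0)a^2+O(a^3).$$
In these units, put $w=L'/G'$ and $p(a)=\frac12L'(0)a^2e^a$. Then
$$\Lambda=\frac12\Big(\int_0^{t^*}\sqrt w\Big)^2,\qquad\Gamma=\int_0^{t^*}\frac{pw}{G'}.$$
For a plan $x$, the part of the GT threat that LR forgives is
$$F(t)=e^t\int_0^{\kappa t}L(x(s))e^{-s}\,ds.$$
We write $\lfloor a\rfloor_M$ for the largest element of $M\cup\{0\}$ that is at most $a$.

### 5.2 Bounding the Welfare of Every Plan

**Lemma 2.** If $d\to\infty$, $k\to1$ and $\sqrt\epsilon=o(\nu)$, then
$$V(m,k,\epsilon)/V^*\le1-\Lambda/d-\Gamma\kappa^2+o(\nu).$$

*Proof.* Let $x$ be an admissible plan with menu $M$. We may assume $V(x)/V^*\ge1-(\Lambda+\Gamma)\nu$. All estimates below are uniform over such plans.

*Step 1: welfare loss is a delay.* Define
$$H(t)=e^t\Big(\epsilon+\int_0^tL(x(s))e^{-s}\,ds\Big).$$
Then $H'=H+L(x)$ almost everywhere, and (3) reads
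$$G(x(t))\le H(t)-F(t).\tag{8}$$
If $H(T)\le G(t^*)$, then $V(x)\le e^{t^*-T}V^*$, which contradicts our assumption for small $\nu$. So $H(t_1)=G(t^*)$ for some $t_1<T$.

On $[0,t_1]$, put $y=G^{-1}(H)$. Then $y(0)=O(\sqrt\epsilon)=o(\nu)$, and $x\le y$ by (8). Also
$$y'=\frac{G(y)+L(x)}{G(y)+L(y)}\in(0,1].$$
Define the delay
$$D=t_1-t^*+y(0)=\int_0^{t_1}(1-y')\,dt=\int_0^{t_1}\frac{L(y)-L(x)}{G'(y)}\,dt.$$
Since $L\le L(t^*)$,
$$V(x)\le e^{-t_1}\big(G(t^*)+L(t^*)\big)=V^*e^{y(0)-D}.$$
Thus $D=O(\nu)$, and $y(t)=t+O(\nu)$ on $[0,t_1]$. It remains to prove $D\ge\Lambda/d+\Gamma\kappa^2-o(\nu)$.

*Step 2: the cost of forgiving.* Using $y(\kappa t)=\kappa t+O(\nu)$ and $\kappa\le\sqrt\nu$, we get
$$F(t)=e^t\big(e^{-\kappa t}G(y(\kappa t))-\epsilon\big)=\kappa^2p(y(t))+O(\nu^{3/2}).$$
Fix a small $\theta>0$ and let $J=[\theta,t^*-\theta]$. When $y(t)\in J$, inverting $G$ in (8) gives $x(t)\le\lfloor\psi(y(t))\rfloor_M$, where
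$$\psi(y)=y-\kappa^2\frac{p(y)}{G'(y)}+C_\theta\nu^{3/2}$$
for a constant $C_\theta$. The integrand of $D$ is nonnegative and $y'\le1$. Changing variables therefore gives $D\ge D_1+D_2$, where
$$D_1=\int_J\frac{L(y)-L(\psi(y))}{G'(y)}\,dy=\kappa^2\int_J\frac{pw}{G'}+o(\nu),$$
$$D_2=\int_J\frac{L(\psi(y))-L(\lfloor\psi(y)\rfloor_M)}{G'(y)}\,dy.$$

*Step 3: the cost of rounding.* List the endpoints of $J'=[2\theta,t^*-2\theta]$ and the menu points between them as $c_0<\dots<c_{n+1}$. The map $\psi$ tends to the identity in $C^1(J)$, so
$$D_2\ge(1-o(1))\sum_{j=0}^n\int_{c_j}^{c_{j+1}}\frac{L(a)-L(c_j)}{G'(a)}\,da.$$
On $J'$, both $L'$ and $G'$ are continuous and positive. Since $D_2=O(\nu)$, the largest gap $c_{j+1}-c_j$ tends to zero. The $j$-th summand is therefore $(\frac12+o(1))\big(\int_{c_j}^{c_{j+1}}\sqrt w\big)^2$, uniformly in $j$. By Cauchy–Schwarz,
$$D_2\ge\frac{1-o(1)}{2(n+1)}\Big(\int_{J'}\sqrt w\Big)^2.$$

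Eventually $V(x)\ge V^*/2$. By (6), applied in the original units, at least $\log_2\ln(1/\epsilon)-O_\theta(1)$ menu points lie below $\theta$. Hence $n+1\le d+O_\theta(1)$. Adding the bounds for $D_1$ and $D_2$, and then letting $\theta\to0$, completes the proof. ∎

### 5.3 An Asymptotically Optimal MPC Plan

We first build an exact SPE with countably many actions. We then merge its smallest actions, so that the tolerance is used only in the final slot.

**Lemma 3.** If $d\to\infty$, $k\to1$ and $\epsilon\to0$, there are MPC plans with at most $m$ actions whose LR strategies form an $\epsilon$-SPE and satisfy
$$V(x)/V^*\ge1-\Lambda/d-\Gamma\kappa^2-o(\nu).$$

*Proof.* Fix $\xi\in(0,1)$. Put $N=\lceil\log_2\ln(1/\epsilon)\rceil$ and $n=m-N$, so that $n/d\to1$.

*Step 1: the actions.* Let $\phi=\sqrt w+\xi$ and $I=\int_0^{t^*}\phi$. Define $g_1<\dots<g_n=t^*$ by $\int_0^{g_j}\phi=jI/n$. Define also
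$$b_j=g_1\,2^{1-j-2^j}\qquad(j\ge0),$$
so that $b_0=g_1$. Let $M$ consist of all the $g_j$ and $b_j$. We claim that
$$Q:=\int_0^{t^*}\frac{L(a)-L(\lfloor a\rfloor_M)}{G'(\lfloor a\rfloor_M)}\,da\le(1+o(1))\frac{I^2}{2n}.\tag{9}$$

The functions $\sqrt a\,\phi(a)$ and $G'(a)/a$ extend to positive continuous functions on $[0,t^*]$. Hence $g_j=\Theta(j^2/n^2)$ and $g_{j+1}/g_j=1+O(1/j)$. It follows that on $[g_j,g_{j+1}]$ each of $\phi$ and $G'$ varies by a factor of at most $1+\delta_j$, where $\delta_j$ does not depend on $n$ and tends to $0$ as $j\to\infty$. Since $L'\le\phi^2G'$, this interval contributes at most $\frac12(1+\delta_j)^3(I/n)^2$ to $Q$.

The interval $[b_{j+1},b_j]$ contributes $O(b_j^2/b_{j+1})=O(g_12^{-j})$. These contributions sum to $O(n^{-2})$, which proves (9).

*Step 2: the slots.* To leave room for forgiveness, inflate the deviation gain to
$$\tilde G=G+(1+\xi)\kappa^2p.$$
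Both $\tilde G/G$ and $\tilde G'/G'$ equal $1+O(\kappa^2)$ uniformly. Define
$$S(a)=\xi\nu+\int_0^a\frac{\tilde G'(u)}{\tilde G(u)+L(\lfloor u\rfloor_M)}\,du,\qquad
\tilde\tau(a)=\int_0^a\frac{\tilde G'}{\tilde G+L}=(1+O(\kappa^2))\,a.$$
Subtract the two integrands and use $\tilde G(u)+L(\lfloor u\rfloor_M)\ge G'(\lfloor u\rfloor_M)$. This gives
$$0\le S(a)-\xi\nu-\tilde\tau(a)\le(1+o(1))\,Q.\tag{10}$$
In particular, $t_1:=S(t^*)=t^*+O(\nu)$ is eventually less than $T$. The inverse $y=S^{-1}$ satisfies $y(t)=t+O(\nu)$ and $y(t)\le(1+o(1))t$. Define
$$x(t)=\begin{cases}0,&t\le\xi\nu,\\ \lfloor y(t)\rfloor_M,&\xi\nu<t\le t_1,\\ t^*,&t>t_1.\end{cases}$$
On $[\xi\nu,t_1]$ we have
$$e^t\int_0^tL(x(s))e^{-s}\,ds=\tilde G(y(t)),\tag{11}$$
because both sides solve $H'=H+L(x)$ and vanish at $\xi\nu$.

*Step 3: the incentive constraint.* We show that $G(x(t))\le P(t)$ for all $t$. This is trivial for $t\le\xi\nu$. For $t>t_1$ it follows from the case $t=t_1$, because $P$ is nondecreasing. For the remaining $t$, (11) gives $P(t)=\tilde G(y(t))-F(t)$. Since $x\le y$, it suffices to prove
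$$F(t)\le(1+\xi)\kappa^2p(y(t)).\tag{12}$$
If $\kappa t\le\xi\nu$, then $F(t)=0$. Otherwise $t>\xi\sqrt\nu$, so $y(t)=(1+o(1))t$ uniformly. By (11),
$$F(t)\le e^t\tilde G(y(\kappa t))\le(1+o(1))\kappa^2p(t)=(1+o(1))\kappa^2p(y(t)).$$
Thus (12) eventually holds.

*Step 4: the payoff.* By (11), $V(x)=e^{-t_1}(\tilde G+L)(t^*)$. Consider
$$\Phi(s)=\ln\big[(G+sp+L)(t^*)\big]-\int_0^{t^*}\frac{G'+sp'}{G+sp+L}\,da.$$
After a common factor $a$ is cancelled, the integrand is smooth in $(s,a)$ for $s$ near $0$. We have $\Phi(0)=\ln V^*$. From $G''=G'+L'$ we get $(p/G')'=(p'-p-pw)/G'$, and hence
$$\Phi'(0)=\frac{p(t^*)}{G'(t^*)}-\int_0^{t^*}\frac{p'-p}{G'}=-\Gamma.$$
Now (9), (10) and $I^2/2=\Lambda+O(\xi)$ give
$$\ln V(x)\ge\Phi\big((1+\xi)\kappa^2\big)-\xi\nu-(1+o(1))Q\ge\ln V^*-\frac\Lambda d-\Gamma\kappa^2-O(\xi\nu)-o(\nu).$$

*Step 5: truncation.* Replace $x$ with $\max\{x,b_N\}$. This plan is MPC and uses at most $N+n=m$ actions. Its payoff and threats are at least as large as before. Wherever the plan has changed, the deviation gain is
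$$G(b_N)=O(4^{-2^N})=O(\epsilon^{\ln4}),$$
which is at most $\epsilon$ for small $\epsilon$. So (2) holds. Letting $\xi\to0$ completes the proof. ∎

Lemmas 2 and 3 together determine the optimum to leading order.

**Theorem 3.** Fix $T>t^*$, and let $d=m-\log_2\ln(1/\epsilon)$. Suppose that $d\to\infty$, $k\to1$ and $\sqrt\epsilon=o\big(1/d+(1-k)^2\big)$. Then, with the constants in (7),
$$1-\frac{V(m,k,\epsilon)}{V^*}=(1+o(1))\left(\frac\Lambda d+\Gamma(1-k)^2\right),$$
and MPC plans attain this loss.

The two costs add. In particular, players with $d$ spare actions can forgive a fraction $o(d^{-1/2})$ of the remaining time at no leading-order cost.

## 6 Prisoner's Dilemma and Cournot Competition

### 6.1 Explicit Constants

In the Prisoner's Dilemma, $G(a)=a^2$, $L(a)=2a-a^2$ and $\tau(a)=a$. Therefore $t^*=1$, $V^*=2/e$, and
$$\Lambda=\frac12\left(\int_0^1\sqrt{\frac{1-a}a}\,da\right)^2=\frac{\pi^2}8,\qquad
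\Gamma=\frac12\int_0^1(1-a)e^a\,da=\frac{e-2}2.$$

In the linear Cournot game, let $a$ measure the reduction of output from the Nash level, and scale so that $a^*=L(a^*)=1$. Then $G(a)=\frac98a^2$ and $L(a)=2a-a^2$. This gives $t^*=18\ln\frac{17}{16}$ and $\Lambda=9\pi^2(\sqrt{17}-4)^2\approx1.35$.

### 6.2 Arbitrary Strategies in the Prisoner's Dilemma

Asymmetric strategies could try to avoid rounding losses by shifting continuation payoffs between the players. The next lemma shows that a loss of the same order remains.

**Lemma 4.** Consider the Prisoner's Dilemma with $T\ge1$ and $0<\alpha:=\sqrt{e\epsilon}\le1/4$. If an $\epsilon$-SPE has a menu with $n$ points in $(1/4,1/2)$, then
$$\frac{V_1+V_2}2\le\frac2e\,e^{\alpha}\left(1-\frac1{1280(n+1)}\right).$$

*Proof.* Consider a history $h$ whose remaining time $t$ satisfies $r:=t+\alpha\le1$. Using (1), define the deficits
$$\Delta_i(h)=2r-v_i(h),\qquad \zeta_i(a)=\int_0^t\Delta_i(h,a,s)\,ds=r^2-\alpha^2-z_i(a).$$

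*Step 1: incentives.* Whenever her draw lies in a set $E$, player $i$ can instead play $0$ now and at all later moves. Her continuation payoff is then nonnegative. Hence
$$\mathbb E\big[\mathbf 1_E(a_i)\,(a_i^2-z_i(a))\big]\le\epsilon e^t\le\alpha^2.\tag{13}$$
Taking $E=A$ shows that $s_i:=\mathbb E[r^2-a_i^2-\zeta_i]\ge0$. By (1), $\Delta_i=2\,\mathbb E[r-a_j]-s_i+\alpha^2$. Since $2r(r-a_j)\ge r^2-a_j^2$,
$$r\Delta_i\ge\mathbb E\zeta_j+s_j-rs_i+r\alpha^2.\tag{14}$$

*Step 2: transfers are costly.* Fix $\beta\in\{1/2,1\}$. For $r\le\beta$, (14) gives
$$r(\Delta_i+\beta\Delta_j)\ge\mathbb E[\zeta_j+\beta\zeta_i].$$
Let $f(t)$ be the supremum of the negative part of $\Delta_i+\beta\Delta_j$, over both orders of the players and all histories with remaining time at most $t$. This function is bounded and nondecreasing, and $f(t)\le\alpha^{-1}\int_0^tf$ for $t\le\beta-\alpha$. By Gronwall's inequality it vanishes there. Thus
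$$\Delta_i+\beta\Delta_j\ge0\quad\text{and}\quad\zeta_i+\beta\zeta_j\ge0\qquad\text{whenever }r\le\beta.\tag{15}$$

*Step 3: a small deficit requires a nearby menu point.* Let $r\in[1/4,1/2]$, and write $\Delta=\Delta_1+\Delta_2$ and $\zeta=\zeta_1+\zeta_2$. By (15), $\zeta\ge0$ and $\zeta_i\ge-\zeta$. Summing (14) over the players and dividing by $r$ gives
$$\Delta\ge2\,\mathbb E\zeta+s_1+s_2+2\alpha^2.$$
Taking $E=(r,1]$ in (13) gives $\mathbb E(a_i^2-r^2)^+\le\alpha^2+\mathbb E\zeta$. Using $|X|=2X^+-X$, we obtain
$$\sum_i\mathbb E|a_i^2-r^2|\le4\alpha^2+5\,\mathbb E\zeta+s_1+s_2\le\tfrac52\Delta.$$
The left side is at least $\frac12\operatorname{dist}(r,M\cup\{0\})$. Hence $\Delta\ge\frac15\operatorname{dist}(r,M\cup\{0\})$.

*Step 4: integration.* The menu cuts $[1/4,1/2]$ into $n+1$ intervals. Over an interval of length $l$, the distance integrates to at least $l^2/4$. Its total integral is therefore at least $1/(64(n+1))$.

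Condition on play up to remaining time $1-\alpha$. The standing actions have total stage payoff at most $2$. Let $h_s$ be the history at the next opportunity, if it arrives at $-s$. The expected total payoff is at most
$$e^{\alpha-1}\Big(2+\int_0^{1-\alpha}\big[4(s+\alpha)-\Delta(h_s)\big]\,ds\Big)\le e^{\alpha-1}\Big(4-\frac1{320(n+1)}\Big).$$
Here we used Step 3 for $s+\alpha\in[1/4,1/2]$, and $\Delta\ge0$ from (15) elsewhere. ∎

Without Step 3, the argument needs no menu and bounds the average payoff by $2e^{\alpha-1}$. Letting $\epsilon\to0$ shows that $2/e$ is the highest average payoff of any exact SPE.

**Theorem 4.** Fix $T>1$ in the Prisoner's Dilemma. Let $m^*(\eta,\epsilon)$ be the least number of actions used by an $\epsilon$-SPE, possibly mixed or asymmetric, with average payoff at least $(1-\eta)\,2/e$. There are $c,C>0$ such that, for all small $\eta$ and all $0<\epsilon\le\eta^2$,
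$$\frac c\eta\le m^*(\eta,\epsilon)-\log_2\ln\frac1\epsilon\le\frac C\eta.$$
An LR strategy with $k=1-\sqrt\eta$ attains the upper bound.

*Proof.* Lemma 4 gives
$$\frac1{1280(n+1)}\le1-(1-\eta)e^{-\alpha}\le(1+\sqrt e)\,\eta.$$
So $\Omega(1/\eta)$ menu points lie in $(1/4,1/2)$. By (6), another $\log_2\ln(1/\epsilon)-O(1)$ lie below $1/4$.

For the upper bound, apply Lemma 3 with $\kappa^2=\eta$ and $3/\eta\le d<3/\eta+1$. The relative loss is at most $(\Lambda/3+\Gamma+o(1))\eta$, and $\Lambda/3+\Gamma<0.78$. ∎

### 6.3 The Limit of Geometric Slots

The plans of [1] tie the length of each slot to the length of a retaliation. Fine slots then force weak retaliation, and strong retaliation forces coarse slots. This has a fixed cost, even with infinitely many actions.

**Theorem 5.** In the Prisoner's Dilemma, let $T>0$, $k\in(0,1)$ and $t_n=\kappa^nT$. Suppose that a plan equals a constant $a_n$ on $[t_n,t_{n-1})$ for every $n\ge1$, with $x(T)=a_1$. If its LR strategy is an exact SPE, then
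$$V(x)\le\sqrt2-1+e^{-\sqrt2}<0.9\cdot\frac2e.$$

*Proof.* We first claim that
$$L(\kappa u)\big(e^{\sqrt2ku}-1\big)\le u^2\qquad(0\le u\le1).\tag{16}$$
Since $e^z-1\le z/(1-z/2)$ for $0\le z<2$, it suffices to show that $k\kappa(2-\kappa u)+ku/2\le1/\sqrt2$. The left side is affine in $u$. It equals $2k\kappa\le1/2$ at $u=0$, and $\frac32k-k^3\le1/\sqrt2$ at $u=1$. This proves (16).

Put $\gamma_n=\sqrt2\,a_n/t_n$, and suppose that $\gamma_n>1$ for some $n$. Then $u=t_n/\sqrt2<1$ and $a_{n+1}=\gamma_{n+1}\kappa u$. Condition (3) at $t_n$, the monotonicity and concavity of $L$, and (16) give
$$\gamma_n^2u^2=a_n^2\le L(a_{n+1})\big(e^{kt_n}-1\big)\le\max\{1,\gamma_{n+1}\}\,u^2.$$
Thus $\gamma_{n+1}\ge\gamma_n^2$, and the sequence grows doubly exponentially. This contradicts $\gamma_j\le\sqrt2/(\kappa^jT)$ for large $j$. Hence $x(t)\le\min\{1,t/\sqrt2\}$ for all $t>0$, and
$$V(x)\le\int_0^\infty L\big(\min\{1,t/\sqrt2\}\big)e^{-t}\,dt=\sqrt2-1+e^{-\sqrt2}.\qquad∎$$

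For $T>1$, the plans of Lemma 3 close this gap in the limit.

## 7 Conclusions and Future Work

In the games studied here, about $\log_2\ln(1/\epsilon)$ small actions are needed to start cooperation, whatever the strategies. The remaining $d$ actions control its efficiency. In the regime of Theorem 3, the best LR plans lose $\Lambda/d$ to rounding and $\Gamma(1-k)^2$ to forgiveness.

Three questions remain. For arbitrary strategies, we have determined the order of the rounding loss only in the Prisoner's Dilemma, and its best constant is open. Theorem 3 does not give the optimal welfare at a fixed $k<1$. Finally, our model has no action errors, so it measures only the cost of forgiveness. Weighing that cost against the protection from mistakes observed in [1] would identify the best $k$ for a finite menu.
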